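# Anti-Unwinding Attitude Maneuvers Under Bounded Torque: An Exact Inertia Threshold for the Maximal Domain of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of all states from which a fully actuated rigid body, with torque bounded by $U$, can be brought to rest at a fixed attitude without its attitude error ever reaching $180^\circ$. We determine the size of this set at large initial angular momentum $H$, for every inertia matrix, up to constants that depend only on the inertia. The answer is governed by $\sigma=\sqrt{(1-J_3/J_1)(1-J_3/J_2)}$, where $J_1\ge J_2\ge J_3$ are the principal moments. Let $\epsilon=U/H^2\to0$. The best attainable margin from $180^\circ$ has order $\epsilon$ if $\sigma<1/2$ and order $\epsilon^{1/3}$ if $\sigma=1/2$. If $\sigma>1/2$, it tends to an explicit positive limit. The fraction of recoverable states has order $\epsilon^{N+1}$, $\epsilon^{4/3}$ and $\epsilon^{1/2}$, respectively, where $N$ is the number of distinct principal moments. In particular, the maximal domain has finite volume exactly when $\sigma<1/2$. With exact measurements, there exists one causal controller that attains the whole domain for every unknown inertia, with exponential convergence and no excitation hypothesis.

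**Index Terms.** Anti-unwinding, actuator saturation, domain of attraction, resonance, adaptive attitude control.

## I. Introduction

Unit quaternions cover the rotation group twice, so a quaternion feedback may drive a body through a needlessly long rotation. This is the unwinding phenomenon [2]. Hybrid controllers address it by switching between the two target quaternions [3]. Other designs make the stronger promise that the scalar part of the error quaternion never vanishes, so that the error never reaches a half-turn. They use barrier functions [4], [5] or special sliding surfaces [6].

Shao *et al.* [1] combine a logarithmic barrier with composite adaptation. Their exponential estimates, stated under interval excitation, depend on a lower bound $\delta$ for the magnitude of that scalar part. They point out that the domain of validity is hard to quantify, and argue qualitatively that it is large and limited by actuator saturation. This raises a question about all anti-unwinding designs. Under a torque limit, from which states can *any* controller keep the promise, and with what margin $\delta$?

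Designs that include actuator limits, such as [7], analyze a particular feedback. Work on torque-limited optimal slews, such as [8], [9], concerns transfers between given endpoints. The set sought here is a capture basin in the sense of viability theory [10]. To our knowledge, its dependence on the inertia has not been determined.

One might expect that a fast tumble must always come close to a half-turn. We show that this is true exactly when

$$4(J_1-J_3)(J_2-J_3)\le J_1J_2 .$$

Every more slender body has a resonance between precession and spin. Along it, the body can be stopped from arbitrarily high rates, by arbitrarily weak actuators, with a fixed margin. Theorem 1 gives matching upper and lower bounds on the margin and on the size of the domain at high rates, on both sides of the threshold and at it. Theorem 2 shows that, with exact measurements, not knowing the inertia does not shrink the domain. Both theorems concern a fixed target. A rate limit for moving references is derived in Section IV.

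Several tools are classical: the quadratures and rotation number of the free body [11], [12], and the retiming of a path to reduce torque [13]. The square-root and cube-root scales are familiar from resonance layers [14] and forced anharmonic oscillators [11, §29]. What is proved here is that a single resonance decides the anti-unwinding problem for every inertia, and that no admissible torque improves on these scales.

Section II formulates the problem and states two lemmas on free motion. Section III proves the main results. Section IV gives implications, Section V gives examples, and Section VI concludes.

## II. Problem Formulation and Preliminaries

A unit quaternion $q\in\mathbb S^3$ has vector part $q_v$ and scalar part $q_4$. Vectors are identified with pure quaternions, and $R(q)x=qxq^{-1}$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the inertia. We write $f\asymp g$ if $cg\le f\le Cg$.

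### A. Rigid-Body Attitude Dynamics

Take the fixed target frame as the inertial frame, so that $q$ is also the error quaternion. The equations of motion are

$$\dot q=\tfrac12 q\,\omega,\qquad J\dot\omega=-\omega\times J\omega+u,\qquad \|u\|\le U, \tag{1}$$

where $u$ is measurable and $J=J^\top>0$. The inertial momentum $h=R(q)J\omega$ satisfies $\dot h=R(q)u$. A motion with $u=0$ is called *free*.

Rotating the body and target axes together leaves $q_4$ unchanged. For analysis we may therefore take $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1\ge J_2\ge J_3$. Let $N$ be the number of distinct principal moments, and put

$$\sigma=\sqrt{(1-J_3/J_1)(1-J_3/J_2)}\in[0,1). \tag{2}$$

Since $q\mapsto-q$ preserves (1), a motion on which $q_4$ never vanishes may be assumed to have $q_4>0$.

### B. Momentum-Aligned Coordinates

Let $H=\|J\omega\|>0$ and $n=J\omega/H$. Choose $g\in\mathbb S^3$ with $R(g)e_3=h/H$, and set $Q=g^{-1}q$. In terms of the 3-1-3 Euler angles $(\varphi,\vartheta,\psi)$ of $Q$,

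$$n=R(Q)^\top e_3=(\sin\vartheta\sin\psi,\ \sin\vartheta\cos\psi,\ \cos\vartheta)^\top .$$

Represent a quaternion $p$ by the complex pair $(p_4+ip_3,\ p_1+ip_2)$. Let $(a,b)$ represent $g^{-1}$, so that $|a|^2+|b|^2=1$, and let $(\alpha,\beta)$ represent $Q$. Then

$$\alpha=\cos\tfrac\vartheta2\,e^{i(\varphi+\psi)/2},\qquad \beta=\sin\tfrac\vartheta2\,e^{i(\varphi-\psi)/2},\qquad q_4=\operatorname{Re}(\bar a\alpha+\bar b\beta). \tag{3}$$

Along a free motion with $H=1$, we keep $g$ constant, and $\omega=J^{-1}n$. The Euler-angle kinematics and conservation of energy give [11, §§35, 37]

$$\dot\varphi=\kappa(\psi),\qquad \dot\psi=\lambda(\psi)\cos\vartheta,\qquad \lambda(\psi)\sin^2\vartheta=\frac1{J_3}-n^\top J^{-1}n=\text{const}, \tag{4}$$

where

$$\kappa(\psi)=\frac{\sin^2\psi}{J_1}+\frac{\cos^2\psi}{J_2},\qquad \lambda(\psi)=\frac1{J_3}-\kappa(\psi).$$

Formulas (3) and (4) hold whichever principal axis is labeled as the third. We call that axis the polar axis.

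With the minor axis as polar axis, define the nutation amplitude

$$s=\big(1/J_3-n^\top J^{-1}n\big)^{1/2}.$$

On the unit sphere it agrees with a seminorm of $n$, so it is Lipschitz. Suppose that $J_3<J_2$ and $s<\bar s:=(1/J_3-1/J_2)^{1/2}$. Then $n_3\ne0$. The two signs of $n_3$ are exchanged by relabeling axes, so we take $\vartheta<\pi/2$. Define

$$r(s,\psi)=\frac{\kappa}{\sqrt{\lambda(\lambda-s^2)}},\qquad \rho(s)=\frac1\pi\int_0^\pi r\,d\psi,\qquad \chi(s,\psi)=\frac12\int_0^\psi\big(r(s,\psi')-\rho(s)\big)\,d\psi'. \tag{5}$$

By (4), $r=d\varphi/d\psi$, so $\rho$ is the mean ratio of precession to spin.

The function $r$ is positive, even and $\pi$-periodic in $\psi$. Hence $\chi$ is odd, $\pi$-periodic, and zero at $0$ and $\pi/2$. Integrating $r-\rho>-\rho$ from either of these zeros gives $|\chi|<\rho\pi/4$.

For $s>0$, introduce the phase $\gamma=(\varphi-\psi)/2-\chi$. Then

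$$q_4=\operatorname{Re}(\bar a\alpha)+|b|\sin\tfrac\vartheta2\,\cos(\gamma+\chi-\arg b), \tag{6}$$

and along a free motion

$$\dot\gamma=\tfrac12(\rho(s)-1)\,\dot\psi . \tag{7}$$

### C. Control Objective

Define the *margin* of a state by

$$m(q,\omega)=\sup_u\ \inf_{t\ge0}|q_4(t)|,$$

where the supremum is over all torques allowed in (1) for which $(q_v,\omega)\to0$. A bound $|q_4|\ge\delta$ means that the error angle is at most $2\arccos\delta$.

The *maximal anti-unwinding domain* is $\mathbb D=\{m>0\}$. It contains every state from which some controller achieves convergence without a half-turn. Our objective is to determine its size and to attain it without knowing $J$.

Rescaling time turns an initial state with momentum $H$ into one with unit momentum, and turns the torque bound into

$$\epsilon=U/H^2 .$$

Normalized states are points $x=(q,n)$ of $\mathbb M=\mathbb S^3\times\mathbb S^2\subset\mathbb R^7$. Let $\mathbb D_\epsilon\subset\mathbb M$ be the set of those with positive margin under the bound $\epsilon$. We study two quantities:

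- $M(\epsilon)$, the supremum of the margin over $\mathbb M$;
- $P(\epsilon)$, the measure of $\mathbb D_\epsilon$ under the uniform probability on $\mathbb M$.

### D. Definitions and Lemmas

**Definition 1 (Half-turn spins).** Let

$$\mathcal E=\{(q,n)\in\mathbb M:\ n\text{ is an eigenvector of }J,\ \ q_4=0,\ \ q_v^\top n=0\}.$$

These are the steady spins along which $q_4\equiv0$. The set $\mathcal E$ is a finite disjoint union of compact submanifolds, and the least codimension among them is $N+1$.

If $J_3<J_2$, then $\rho$ is a smooth function of $s^2\in[0,\bar s^2)$ with positive derivative. The mean of $1/\lambda$ is $J_3/\sigma$, so

$$\rho(0)=1/\sigma-1 .$$

Since $\lambda-\bar s^2=(1/J_2-1/J_1)\sin^2\psi$, monotone convergence gives $\rho\to\infty$ as $s\to\bar s$. Thus $\rho(s)=1$ has a solution exactly when $\sigma\ge1/2$.

**Definition 2 (Resonant set).** For $\sigma\ge1/2$, let $s_*$ be the unique solution of $\rho(s_*)=1$, and let $\mathcal R=\{x\in\mathbb M:s=s_*\}$. For $\sigma<1/2$, let $\mathcal R=\emptyset$.

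Note that $s_*=0$ exactly when $\sigma=1/2$. For $\sigma\ge1/2$, fix $\eta>0$ so small that, for all $s\ge0$ with $|s-s_*|\le2\eta$, we have $s<\bar s$ and

$$|\chi|\le\tfrac\pi4,\qquad |s-s_*|\le s,\qquad \sin\tfrac\vartheta2\asymp s,\qquad \lambda\cos\vartheta\asymp1,\qquad |\rho-1|\asymp s\,|s-s_*|. \tag{8}$$

Write $y(t,x)$ for the value of $q_4$ at time $t$ on the free motion starting from $x$.

**Lemma 1.** If $y(t,x)\ge0$ for all $t\ge0$, then either $x\in\mathcal E$, or $\sigma>1/2$ and $x\in\mathcal R$.

*Proof:* See Appendix A.

**Lemma 2.** Let $x\in\mathcal E\setminus\mathcal R$ and $v\in T_x\mathbb M$. If $D_xy(t,x)v\ge0$ for all $t\ge0$, then $v$ is tangent to $\mathcal E$.

*Proof:* See Appendix B.

## III. The Maximal Domain and Its Adaptive Realization

We first reduce recovery to finding a path that avoids half-turns and needs little torque. We then construct such paths near $\mathcal E$ and $\mathcal R$, and show that no other states are recoverable.

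### A. Braking and Terminal Feedback

**Lemma 3.**

1. Suppose a motion on $[0,\infty)$ has bounded $\omega$, $\|u\|\le U/2$ and $q_4\ge\delta>0$. Then its initial state has margin at least $\delta$.
2. For $0\le\delta<1$, the set $\{m>\delta\}$ is open. From each of its points there is an admissible motion with $\inf|q_4|>\delta$ on which $(q_v,\omega)\to0$ exponentially.

*Proof:* 1) Follow the retimed path $q(t-t^2/(2T))$ for $0\le t\le T$. It has the same initial state and ends at rest. Its torque is $(1-t/T)^2u-J\omega/T$, where $u$ and $\omega$ are evaluated on the original motion. This is admissible for large $T$. From rest, rotate slowly about the fixed Euler axis, decreasing the error angle monotonically to zero.

2) Use a bounded version of the model-independent PD law [15], with its energy function:

$$u=-\frac U2\operatorname{sign}(q_4)\,q_v-\frac U2\frac{\omega}{\sqrt{1+\|\omega\|^2}},\qquad V=\tfrac12\omega^\top J\omega+U(1-|q_4|). \tag{9}$$

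Where $q_4\ne0$, we have $\dot V=-\frac U2\|\omega\|^2/\sqrt{1+\|\omega\|^2}$. Hence a solution starting in the open set $\{V<U(1-\delta)\}$ has $\inf|q_4|>\delta$. It converges by LaSalle's principle. The convergence is exponential, because the linearization $4J\ddot q_v+2U\dot q_v+Uq_v=0$ is asymptotically stable.

If $m>\delta$, some torque reaches this open set in finite time while keeping $|q_4|>\delta$. The same torque does so from all nearby states. Switching to (9) then proves both assertions. ∎

### B. Construction of Recoverable States

**Lemma 4.** There is $c>0$ such that the following hold for all small $\epsilon$.

1. Every state with $\operatorname{dist}(x,\mathcal E)\le2c\epsilon$ and $q_4\ge c\epsilon$ has margin at least $c\epsilon/4$.
2. Let $\sigma\ge1/2$. Put $\ell=\epsilon^{1/3}$ if $\sigma=1/2$, and $\ell=\epsilon^{1/2}$ otherwise. Every state with
$$s>0,\qquad |s-s_*|\le c\ell,\qquad |a|\le cs,\qquad |\gamma-\arg b|\le\pi/24 \tag{10}$$
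has margin at least $cs$.

*Proof:* 1) Put $\delta=c\epsilon$. Let $q^0(t)$ be the steady spin starting from a nearest point of $\mathcal E$. Let $v_0,v_1\in\mathbb R^4$ be the differences between $(q,\dot q)$ at $x$ and $(q^0,\dot q^0)$ at time zero. Both have norm at most $C\delta$. Follow the normalization to $\mathbb S^3$ of the curve

$$q^0(t)+v_0+\frac{1-e^{-2Ct}}{2C}\,v_1 .$$

This path starts at the state $x$. Before normalization its fourth component is at least $\delta/2$, so $q_4\ge\delta/4$.

The path and its first two derivatives differ from those of $q^0$ by $O(\delta)$, uniformly in time. Its torque is therefore $O(\delta)$, which is at most $\epsilon/2$ for small $c$. Lemma 3 applies.

2) Keep $g$ fixed and prescribe the Euler angles of $Q$. We construct a path with the given initial state, bounded velocity and torque at most $\epsilon/2$, along which

$$s(t)\ge s(0)/2,\qquad |\gamma(t)-\gamma(0)|\le\pi/24 .$$

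On such a path the angle in (6) has magnitude at most $\pi/3$. Hence $q_4\ge\frac12|b|\sin\frac\vartheta2-|a|\ge c\,s(0)$ for small $c$, and Lemma 3 applies.

*Case $\sigma=1/2$.* On the free motion, $\psi$ is a linear function of time plus $O(1)$. By (7) and (8),

$$\gamma(t)=\gamma(0)+\tfrac12\nu t+O(s^2)$$

for a constant $\nu=O(s^2)$. Replace $\varphi(t)$ by $\varphi(t)-F(t)$, where

$$F(t)=\nu\Big(t-\frac{1-e^{-st}}s\Big).$$

Since $F(0)=\dot F(0)=0$, the initial state is unchanged. The new phase stays within $O(s)$ of $\gamma(0)$.

In terms of $\omega$ and $n$ on the free motion, the new angular velocity is $\omega-\dot Fn$. The required torque is

$$-\ddot F\,Jn-\dot F\,(J\dot n+\omega\times Jn)+\dot F^2\,n\times Jn .$$

Here $\dot F=O(s^2)$ and $\ddot F=O(s^3)$, while $\dot n$, $\omega\times Jn$ and $n\times Jn$ are $O(s)$. The torque is thus $O(s^3)=O(c^3\epsilon)$.

*Case $\sigma>1/2$.* Put $d=|s(0)-s_*|\le c\sqrt\epsilon$, and prescribe

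$$s(t)=s_*+(s(0)-s_*)(1+\sqrt\epsilon\,t)\,e^{-\sqrt\epsilon\,t}.$$

Determine $\vartheta$ from $\lambda\sin^2\vartheta=s(t)^2$, and let $\varphi,\psi$ solve the first two equations of (4). Since $\dot s(0)=0$, the initial state is the given one.

The torque is a smooth function of $(s,\psi,\dot s,\ddot s)$, periodic in $\psi$, which vanishes when $\dot s=\ddot s=0$. It is therefore $O(d\sqrt\epsilon)=O(c\epsilon)$. Moreover,

$$\dot\gamma=\tfrac12(\rho(s)-1)\dot\psi-(\partial_s\chi)\,\dot s,$$

so the total variation of $\gamma$ is $O(d/\sqrt\epsilon)=O(c)$. A small $c$ meets all the requirements. ∎

### C. Exclusion of All Other States

**Lemma 5.** For small $\epsilon$, every $x\in\mathbb D_\epsilon$ satisfies at least one of the following:

- (a) $\operatorname{dist}(x,\mathcal E)\le C\epsilon$;
- (b) $\sigma\ge1/2$, $\ |s-s_*|\le\eta$, $\ s(s-s_*)^2\le C\epsilon$ and $|a|\le C(s+\epsilon)$.

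*Proof:* Steps 1–3 treat the case $\sigma\ge1/2$ and $|s-s_*|\le\eta$. Step 4 treats all other states. Consider any motion from $x$ with $\|u\|\le\epsilon$ and $q_4>0$.

*Step 1: Perturbed equations.* Transport $g$ with the inertial angular velocity $h\times\dot h/\|h\|^2$. This preserves $R(g)e_3=h/\|h\|$. Introduce the time $\tau$ by $d\tau=\|h\|\,dt$, and denote $d/d\tau$ by a prime. For $\tau\le1/(4\epsilon)$ we have $\|h\|\ge1/2$, so

$$Q'=\tfrac12Q\,(J^{-1}n)+O(\epsilon),\qquad a',b'=O(\epsilon).$$

The variables $s$, $\arg\alpha$ and $\gamma$ are functions of $Q$. In the region (8), the first two have bounded gradients and the third has gradient $O(1/s)$. Hence

$$s'=O(\epsilon),\qquad (\arg\alpha)'=\tfrac12(\kappa+\lambda\cos\vartheta)+O(\epsilon),\qquad \gamma'=\tfrac12(\rho-1)\lambda\cos\vartheta+O(\epsilon/s). \tag{11}$$

In particular, $\alpha$ makes a full turn in every interval of some fixed length $T_1$.

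*Step 2: Bound on $a$.* At some instant in $[0,T_1]$, we have $\operatorname{Re}(\bar a(0)\alpha)=-|a(0)||\alpha|$. Positivity of $q_4$ at that instant gives

$$|a(0)|\le|b(0)|\tan\tfrac\vartheta2+C\epsilon .$$

Since $\tan\frac\vartheta2\le\min\{1,Cs\}$, we obtain $|a(0)|\le C(s(0)+\epsilon)$ and $|b(0)|\ge1/2$.

*Step 3: Bound on the detuning.* Put $d=|s(0)-s_*|$ and $\Delta=d\,s(0)$. Suppose that $d\Delta\ge K\epsilon$, with $K$ large.

As long as $|s-s(0)|\le d/2$, relation (8) shows that $\rho-1$ has constant sign and size comparable to $\Delta$. Also $\epsilon/s\le2\epsilon/d\le2\Delta/K$. By (11), $\gamma$ is then monotone, with

$$c_1\Delta\le|\gamma'|\le c_2\Delta .$$

The constants $c_1,c_2,T_1$ remain valid when $\eta$ is decreased. We may therefore assume that $\eta$ was chosen so that $c_2\Delta T_1\le\pi/24$.

Consider the interval of length $2\pi/(c_1\Delta)+T_1=O(1/\Delta)$. For large $K$ this length is less than $1/(4\epsilon)$. On this interval $s$, $a$ and $b$ change by $O(\epsilon/\Delta)=O(d/K)$. For large $K$, the condition $|s-s(0)|\le d/2$ therefore persists, $|b|\ge1/4$, and $\arg b$ changes by at most $\pi/24$.

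At some time $\tau_1\le2\pi/(c_1\Delta)$, we have $\gamma=\arg b(0)+\pi$ modulo $2\pi$. Throughout $[\tau_1,\tau_1+T_1]$, the cosine in (6) is then at most $-1/2$. At some instant of this interval $\operatorname{Re}(\bar a(\tau_1)\alpha)\le0$, and there

$$q_4\le C\epsilon-c\,s(0).$$

Since $\epsilon\le d^2s(0)/K$, this is negative for large $K$. The contradiction proves (b).

*Step 4: The remaining states.* Suppose that (a) fails for these states. Then there are $\epsilon_k\to0$ and states $x_k\in\mathbb D_{\epsilon_k}$, bounded away from $\mathcal R$, such that

$$d_k:=\operatorname{dist}(x_k,\mathcal E)\quad\text{satisfies}\quad d_k/\epsilon_k\to\infty .$$

Pass to a subsequence with $x_k\to x$. Comparing each controlled motion with the free one by Gronwall's inequality gives

$$y(t,x_k)\ge-C(t)\,\epsilon_k\qquad\text{for every }t\ge0 .$$

By Lemma 1, $x\in\mathcal E\setminus\mathcal R$, so $d_k\to0$.

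Let $x_k^0$ be a nearest point of $\mathcal E$ to $x_k$. Along a subsequence, $(x_k-x_k^0)/d_k$ tends to a unit vector $v\in T_x\mathbb M$ normal to $\mathcal E$. Since $y(t,x_k^0)=0$, dividing by $d_k$ gives $D_xy(t,x)v\ge0$ for all $t\ge0$. This contradicts Lemma 2. ∎

### D. Main Results

**Theorem 1.** For system (1) with a fixed target and any $J=J^\top>0$, the following hold as $\epsilon=U/H^2\to0$, with constants depending only on $J$.

| Inertia | Best margin $M(\epsilon)$ | Recoverable fraction $P(\epsilon)$ |
|---|---|---|
| $\sigma<1/2$ | $\asymp\epsilon$ | $\asymp\epsilon^{N+1}$ |
| $\sigma=1/2$ | $\asymp\epsilon^{1/3}$ | $\asymp\epsilon^{4/3}$ |
| $\sigma>1/2$ | $\to\delta_\infty$ | $\asymp\epsilon^{1/2}$ |

In the last case,

$$\delta_\infty=\min_\psi\ \sin\frac{\vartheta_*(\psi)}2\,\cos\chi(s_*,\psi)\in\Big(0,\frac1{\sqrt2}\Big),\qquad \vartheta_*(\psi)=\arcsin\frac{s_*}{\sqrt{\lambda(\psi)}}, \tag{12}$$

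and for every $\epsilon>0$ some state has margin at least $\delta_\infty$.

The domain $\mathbb D\subset\mathbb S^3\times\mathbb R^3$ has finite volume if and only if $\sigma<1/2$.

*Proof:* *Contribution of $\mathcal E$.* The tube in Lemma 5(a) has measure $O(\epsilon^{N+1})$, and $|q_4|=O(\epsilon)$ on it. The function $q_4$ vanishes on $\mathcal E$ and has unit gradient there. Hence the set in Lemma 4(1) fills a fixed fraction of the tube of radius $2c\epsilon$. This proves the first row. In the other two rows, the contribution of the tube is of smaller order than the stated values.

*Contribution of $\mathcal R$.* For each $n$, choose $Q$ with $\varphi=0$. The map $q\mapsto g^{-1}=Qq^{-1}$ is an isometry. Thus, conditionally on $n$, the pair $(a,b)$ is uniform on $\mathbb S^3$. In particular $|a|^2$ is uniform on $[0,1]$, and $\arg b$ is uniform and independent of it.

Let $\sigma=1/2$. For small $z$, the set $\{s\le z\}$ has measure comparable to $z^2$. Lemma 5(b) gives $s,|a|=O(\epsilon^{1/3})$. These states have total measure $O(\epsilon^{4/3})$, and they satisfy $|q_4|=O(\epsilon^{1/3})$ by (3). The states in (10) with $s\ge c\epsilon^{1/3}/2$ give both matching lower bounds.

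Let $\sigma>1/2$. Then $s_*$ is a regular value of $s$, so $\{|s-s_*|\le z\}$ has measure comparable to $z$. Lemma 5(b) and (10) give $P\asymp\epsilon^{1/2}$.

*The limiting margin.* The bounds in (12) follow from $0<\vartheta_*<\pi/2$ and $|\chi|\le\pi/4$. The free motion with $s=s_*$, $a=0$, $b=1$ and $\gamma=0$ has $q_4\ge\delta_\infty$, by (6) and (7). By Lemma 3, its initial state has margin at least $\delta_\infty$ for every $\epsilon$.

Conversely, $M$ is monotone, so it has a limit $\delta\ge\delta_\infty$ as $\epsilon\to0$. Nearly optimal maneuvers have a subsequence that converges on bounded time intervals to a free motion with $q_4\ge\delta$. By Lemma 1 this motion lies in $\mathcal R$, so $\gamma$ is constant on it.

Advancing $\psi$ by $\pi$ reverses $\alpha$ and preserves $\beta$. Averaging (6) over these two instants gives, for every $\psi$,

$$\delta\le|b|\sin\tfrac{\vartheta_*}2\cos(\gamma+\chi-\arg b).$$

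Now average over $\psi$ and $-\psi$. Since $\vartheta_*$ is even and $\chi$ is odd, we get $\delta\le\sin\frac{\vartheta_*}2\cos\chi$. Hence $\delta=\delta_\infty$.

*Volume.* By the scaling in Section II-C,

$$\operatorname{vol}\mathbb D=C\int_0^\infty H^2P(U/H^2)\,dH .$$

If $P\asymp\epsilon^k$, this is finite exactly when $k>3/2$. That holds in the first row only. ∎

The definition of $\mathbb D$ allows the torque to depend on $J$. The next result removes this dependence. It uses one input that identifies every plant, an idea that goes back to the universal inputs of [16].

**Theorem 2.** Fix $U>0$ and $\varsigma\in(0,1)$, and suppose that $q$ and $\omega$ are measured exactly. There is a causal control law, depending only on $U$ and $\varsigma$, with the following properties for every $J=J^\top>0$ and every initial state in the corresponding domain $\mathbb D$:

1. $\|u(t)\|\le U$ and $|q_4(t)|>\varsigma\,m(q(0),\omega(0))$ for all $t\ge0$;
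2. the data on $[0,t]$ determine $J$, for every $t>0$;
3. $(q_v,\omega)\to0$ exponentially, with constants depending on $J$ and the initial state.

*Proof:* The body axes need not be principal here. Write $Jx=L[x]\theta$, where $\theta\in\mathbb R^6$ lists the entries of $J$. Integrating (1) gives the regression

$$\int_0^tu\,dt'=\Phi(t)\theta,\qquad \Phi(t)=L[\omega(t)-\omega(0)]+\int_0^t\omega\times L[\omega]\,dt',$$

where the cross product acts on columns. Consider the probing torque

$$u_p(t)=\frac U{\sqrt3}\,\big(t^{1/4},\ t^{1/2},\ t^{3/4}\big)^\top,\qquad 0\le t\le1 .$$

Suppose that, under this torque, $\Phi$ annihilates the entries of a symmetric matrix $X$ throughout some interval $[0,t]$. Differentiating gives $X\dot\omega+\omega\times X\omega=0$, that is,

$$XJ^{-1}u_p=XJ^{-1}(\omega\times J\omega)-\omega\times X\omega .$$

The right side is Lipschitz in time. No nonzero combination of the three fractional powers is Lipschitz at zero, so $X=0$. Thus $\int_0^t\Phi^\top\Phi\,dt'>0$ for every $t>0$, and least squares returns $\theta$.

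For each inertia and each initial state in its domain, fix a plan as follows. Put $\delta=\varsigma\,m(q(0),\omega(0))$. By Lemma 3 the set $\{m>\delta\}$ is open, so the motion under $u_p$ stays in it up to some time $t_p\in(0,1]$. Apply $u_p$ until $t_p$, and then follow the motion given by Lemma 3(2).

The controller applies $u_p$ while the information matrix is singular. Otherwise it computes $J$ and follows the plan for that inertia and the measured initial state. Both rules prescribe $u_p$ on $[0,t_p]$, so the closed-loop motion is well defined. It equals the planned motion, which has the three properties. ∎

## IV. Implications

1) *When an attitude constraint implies a rate limit.* Set $\delta_\infty=0$ for $\sigma\le1/2$. By Theorem 1, for $\delta\in(0,1)$ the set $\{m\ge\delta\}$ is bounded exactly when $\delta>\delta_\infty$. For $J_1=J_2>2J_3$, we have $\chi=0$ and

$$\cos\vartheta_*=\frac{J_3}{J_1-J_3},\qquad \delta_\infty=\sqrt{\frac{J_1-2J_3}{2(J_1-J_3)}} . \tag{13}$$

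This tends to $1/\sqrt2$ for a thin rod. Hence a bound on the error angle limits the recoverable rates of *every* rigid body if and only if that bound is at most $90^\circ$.

2) *Moving references.* Let $\sigma\le1/2$, and let $q_r(t)$ be a continuous reference. Assume that there is no unit vector $f$ such that $R(q_r(t))^\top f$ is an eigenvector of $J$ for all $t\ge0$. Then, above some initial momentum, every admissible motion reaches a half-turn relative to $q_r$.

To prove this, suppose there are motions that avoid half-turns and have initial momenta $H_k\to\infty$. Along a subsequence, $h_k(0)/H_k\to f$. Since the torque is bounded, $h_k(t)/H_k\to f$ for each fixed $t$.

Rescale time about that $t$. A further subsequence converges to a free motion on which the scalar part of $q_e=q_r(t)^{-1}q$ does not change sign. By Lemma 1 it is a half-turn spin relative to $q_r(t)$, so $R(q_e)n=-n$ for an eigenvector $n$. Thus $R(q_r(t))^\top f=-n$. As $t$ was arbitrary, this contradicts the assumption.

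When $N=3$, the assumption excludes only references whose angular velocity stays along one principal axis, including fixed targets.

3) *Other actuator sets.* Enlarging the set of allowed torques can only increase the margin. Theorem 1 therefore holds for every bounded torque set that contains a ball about the origin, with constants that also depend on that set. This covers per-axis saturation.

4) *Limits of the results.* Theorem 1 gives sharp orders and the exact value of $\delta_\infty$. It does not give the remaining leading constants, or the boundary of $\mathbb D$ at moderate rates. Theorem 2 is an existence result. Its controller contains an open-loop phase, and no robustness to noise or computational efficiency is claimed.

## V. Numerical Examples

The values below are evaluations of closed-form expressions.

### A. Coning Motion

The three regimes can be seen directly when $J_1=J_2$. Put $k=\sqrt{1-\delta^2}$ and consider

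$$q_v=k(\cos t,\sin t,0)^\top,\qquad q_4=\delta .$$

Substitution in (1) gives $\omega=2k(-\delta\sin t,\ \delta\cos t,\ -k)^\top$ and

$$\|u\|=2k\delta\,\big|\,2J_3-J_1+2\delta^2(J_1-J_3)\,\big| .$$

For small $\delta$, this torque is linear in $\delta$ if $J_1<2J_3$, and cubic if $J_1=2J_3$. If $J_1>2J_3$, it vanishes at the value (13). For example, the body $J=\operatorname{diag}(3,3,1)$ can tumble freely at any rate while staying exactly $120^\circ$ from the target.

### B. Homogeneous Boxes

A homogeneous $1\times1\times L$ box with $L\ge1$ has $\sigma=(L^2-1)/(L^2+1)$. The threshold is $L=\sqrt3$.

| $L$ | $\sigma$ | Least peak error as $H\to\infty$ | Recoverable fraction at fixed $U$ |
|---|---|---|---|
| $1$ | $0$ | $180^\circ$ | $\asymp H^{-4}$ |
| $1.5$ | $0.385$ | $180^\circ$ | $\asymp H^{-6}$ |
| $\sqrt3$ | $0.5$ | $180^\circ$ | $\asymp H^{-8/3}$ |
| $2$ | $0.6$ | $131.8^\circ$ | $\asymp H^{-1}$ |
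| $3$ | $0.8$ | $104.5^\circ$ | $\asymp H^{-1}$ |

### C. The Body Simulated in [1]

That inertia matrix has diagonal $(20,17,15)$ and off-diagonal entries $J_{12}=1.2$, $J_{13}=0.9$, $J_{23}=1.4$. By Gershgorin's theorem its eigenvalues lie in $[12.7,\,22.1]$, so $\sigma<0.43$. They are distinct, because no shift of the matrix by a multiple of the identity has rank one.

For a fixed target and any torque limit, the maximal domain therefore has finite volume. The best margin has order $H^{-2}$, and the recoverable fraction has order $H^{-8}$.

The reference in [1] rotates about $(1,1,1)^\top$, which is not a principal axis. By Implication 2, that tracking task has a finite rate above which no controller with the given torque limit avoids a half-turn.

## VI. Conclusion

For a fixed target and bounded torque, the size of the maximal anti-unwinding domain at high rates is decided by the number $\sigma$. When $\sigma<1/2$, the domain has finite volume, and fast maneuvers must graze the half-turn set. When $\sigma>1/2$, a resonance permits a fixed margin at every rate. At the threshold, the margin obeys a cube-root law. With exact measurements, the whole domain can be attained without prior knowledge of the inertia. Finding a simple, noise-tolerant feedback that attains these orders remains open.

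## Appendix A: Proof of Lemma 1

We use the following fact. If a finite trigonometric sum is nonnegative on $[0,\infty)$, or on the nonnegative integers, and has mean zero there, then it vanishes identically. Indeed, its mean square is at most its supremum times its mean, and Parseval's identity applies.

*Case 1: Steady spins.* If $n$ is an eigenvector of $J$, then

$$y=q_4(0)\cos(\|\omega\|t/2)-q_v(0)^\top n\,\sin(\|\omega\|t/2).$$

Nonnegativity forces $x\in\mathcal E$. In the remaining cases the motion is not steady.

*Case 2: $n^\top J^{-1}n=1/J_2$.* The moments are distinct, since otherwise $n$ would be an eigenvector. Take the middle axis as polar axis. By (4), $\lambda(\psi)=0$, so $\psi$ is constant and $\dot\varphi=1/J_2$. The vector $n$ moves along a meridian with no equilibrium in its interior, so $\vartheta$ tends to $0$ or $\pi$ without reaching it. By (3),

$$y=\operatorname{Re}\Big[e^{it/(2J_2)}\big(a_1\cos\tfrac\vartheta2+b_1\sin\tfrac\vartheta2\big)\Big]$$

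for constants $(a_1,b_1)\ne0$. The factor in parentheses is eventually nonzero, and its argument converges. Hence $y$ takes negative values, and this case is impossible.

*Case 3: $n^\top J^{-1}n\ne1/J_2$.* Take the minor axis as polar axis if $n^\top J^{-1}n>1/J_2$, and the major axis otherwise. Then $\lambda$, $\sin\vartheta$ and $\cos\vartheta$ are bounded away from zero.

Let $T$ be the time in which $\psi$ changes by $\pm\pi$, and let $\pi\rho$ be the increase of $\varphi$ in that time. For the minor axis, $\rho$ is given by (5). For the major axis, $|\lambda|<\kappa$, so $\rho>1$. It therefore suffices to exclude $\rho\ne1$.

Suppose that $\rho\ne1$. Label the functions $\bar a\alpha$ and $\bar b\beta$ as $z_+$ and $z_-$ in such a way that

$$z_\pm(t+T)=\mu_\pm z_\pm(t),\qquad \mu_\pm=e^{i\pi(\rho\pm1)/2},\qquad \mu_-=-\mu_+ .$$

Each $z_\pm$ is either identically zero or nowhere zero. In the second case, its continuous argument changes by $\pi(\rho\pm1)/2\ne0$ in time $T$. For fixed $t\ge0$, consider the nonnegative sequence

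$$y(t+kT)=\operatorname{Re}\big(\mu_+^kz_+(t)+\mu_-^kz_-(t)\big),\qquad k=0,1,\dots$$

If neither multiplier equals $1$, its mean is zero. If $\mu_\pm=1$, its mean is $\operatorname{Re}z_\pm(t)$, which must be nonnegative for every $t\ge0$. A nonzero $z_\pm$ would then make a full turn about the origin, so $z_\pm\equiv0$. The mean is thus zero in every case, and the sequence vanishes.

If $\mu_+\ne\bar\mu_-$, the two terms have no frequency in common. Then $\operatorname{Re}z_+\equiv\operatorname{Re}z_-\equiv0$. Since a nonzero $z_\pm$ has nonconstant argument, both vanish.

If $\mu_+=\bar\mu_-$, then $\mu_+=\pm i$, and $z_++\bar z_-\equiv0$. Consequently

$$-|z_+|^2=z_+z_-=\tfrac12\bar a\bar b\,\sin\vartheta\,e^{i\varphi}.$$

Since $\dot\varphi>0$, both functions vanish again.

In either case $a=b=0$, which is impossible. Hence $\rho=1$. This means that the polar axis is the minor axis and $s=s_*>0$. ∎

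## Appendix B: Proof of Lemma 2

Take the spin axis $n$ of $x$ as polar axis. Let $w$ be the spin rate, which is the reciprocal of the polar moment. Let $A,B$ be the other two moments, and put $\lambda_A=w-1/A$ and $\lambda_B=w-1/B$.

Near $x$, choose $g$ smoothly so that $\alpha>0$ initially. By (3),

$$y=\operatorname{Re}\big[\alpha(\bar a+\bar b\zeta)\big],\qquad \zeta=\frac\beta\alpha=\frac{n_2-in_1}{1+n_3}.$$

On the steady spin, $\alpha=e^{iwt/2}$, $\zeta=0$, $a=0$ and $|b|=1$. The first variation $Y(t)=D_xy(t,x)v$ therefore has the form

$$Y=\operatorname{Re}\big[e^{iwt/2}Z(t)\big],\qquad Z=Z_0+\tfrac12\bar b\,(\nu_2-i\nu_1).$$

Here $Z_0$ is constant, and $(\nu_1,\nu_2)$ is the variation of $n$. Linearizing $\dot n=n\times J^{-1}n$ gives

$$\dot\nu_1=\lambda_B\nu_2,\qquad \dot\nu_2=-\lambda_A\nu_1 .$$

We show that $Y\ge0$ forces $Z\equiv0$.

*Case 1: $\lambda_A\lambda_B\le0$.* Then $Z$ is either affine in $t$, or a constant plus a combination of two real exponentials. Unless $Z\equiv0$, it is eventually nonzero and its argument converges. In that event $Y$ changes sign.

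*Case 2: $\lambda_A\lambda_B>0$.* Put $\Omega=\operatorname{sign}(\lambda_A)\sqrt{\lambda_A\lambda_B}$. The solutions are real multiples of

$$\nu_1=\sqrt{|\lambda_B|}\,\sin(\Omega t+\phi),\qquad \nu_2=\sqrt{|\lambda_A|}\,\cos(\Omega t+\phi).$$

Hence $Z=Z_0+Z_1e^{-i\Omega t}+Z_2e^{i\Omega t}$, where $|Z_1|>|Z_2|$ unless both are zero.

For the major axis, $\Omega<0$. For the minor axis, $\Omega=\sigma w\in(0,w)$, and $\sigma\ne1/2$ because $x\notin\mathcal R$. In both cases $|w/2-\Omega|$ differs from $0$, from $w/2$ and from $|w/2+\Omega|$.

If $w/2+\Omega\ne0$, then $Y$ has mean zero. It therefore vanishes, and $Z_1=0$. If $w/2+\Omega=0$, then

$$0\le Y(t)+Y(t+2\pi/w)=2\operatorname{Re}\big(Z_1e^{iwt}+Z_2\big)\qquad\text{for all }t\ge0,$$

which rules out $|Z_1|>|Z_2|$. In either case $Z_1=Z_2=0$, and then $Y\ge0$ gives $Z_0=0$.

Thus $Z\equiv0$, so $(\nu_1,\nu_2)$ is constant and $\lambda_A\nu_1=\lambda_B\nu_2=0$. This says that the variation of $n$ lies in the eigenspace of $n$. Given this, the identities $Y(0)=\dot Y(0)=0$ say that the variations of $q_4$ and of $q_v^\top n$ vanish. These conditions define $T_x\mathcal E$. ∎

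## References

[1] X. Shao, Q. Hu, D. Li, Y. Shi, and B. Yi, "Composite adaptive control for anti-unwinding attitude maneuvers: An exponential stability result without persistent excitation," arXiv:2108.09901, 2021.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[3] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] B. T. Costic, D. M. Dawson, M. S. de Queiroz, and V. Kapila, "Quaternion-based adaptive attitude tracking controller without velocity measurements," *J. Guid. Control Dyn.*, vol. 24, 2001.

[5] Q. Hu, B. Chi, and M. R. Akella, "Anti-unwinding attitude control of spacecraft with forbidden pointing constraints," *J. Guid. Control Dyn.*, vol. 42, 2019.

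[6] R.-Q. Dong, A.-G. Wu, and Y. Zhang, "Anti-unwinding sliding mode attitude maneuver control for rigid spacecraft," arXiv:2004.07001, 2020.

[7] Q. Hu, L. Li, and M. I. Friswell, "Spacecraft anti-unwinding attitude control with actuator nonlinearities and velocity limit," *J. Guid. Control Dyn.*, vol. 38, 2015.

[8] T. Lee, M. Leok, and N. H. McClamroch, "Time optimal attitude control for a rigid body," arXiv:0709.2514, 2007.

[9] E. R. Pager and A. V. Rao, "Minimum-time reorientation of axisymmetric rigid spacecraft using three controls," arXiv:2203.11394, 2022.

[10] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[11] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed. Pergamon, 1976.

[12] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Amer. J. Phys.*, vol. 59, 1991.

[13] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, vol. 106, 1984.

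[14] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[15] J. T.-Y. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[16] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Syst. Theory*, vol. 12, 1979.
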